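# Sharp Thresholds for the Source Identification Game with Corrupted Training over Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender must decide whether a training sequence and a test sequence of length $n$ come from the same memoryless source, while an attacker adds or replaces a fraction $\alpha$ of the training samples. Barni and Tondi solved this game for a fixed alphabet. We let the alphabet size $k$ grow, place no restriction on the defender, and determine exactly the largest total variation distance at which two sources can be made indistinguishable. When the training sequence is long, the versions of the game separate into three scales. Against addition, this distance is a step function of $n$ with breakpoints at $k^{1/2},k^{2/3},k^{3/4},\dots$ Against replacement, the transition takes place at $n=\beta k/\ln k$, and is governed by the Hankel transform of the rescaled symbol probabilities on $[0,\beta]$. Against an attacker who sees or modifies the test sequence, $n$ must be of order $k$. The second result gives the leading constant in the $k/\ln k$ law for tolerant identity testing. In particular, for small $\alpha$ the critical length for sources at distance $\delta<1/2$ is $\frac{\alpha}{4\delta^2}\frac{k}{\ln k}$.

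## I. Introduction

Adversarial signal processing asks how well a decision can be made when an opponent has a hand in producing the data [1]. Source identification is a basic instance, with applications in multimedia forensics, steganalysis and anomaly detection. In these applications a symbol is often a vector of quantised features, and the number of possible symbols can far exceed the number of samples under test.

Barni and Tondi formulated source identification as a game, first with known sources [2] and then with training data [3]. They summarised its outcome by the security margin [4]. In [5] they allowed the attacker to corrupt a fraction $\alpha$ of the training sequence. For Hamming distortion $L$ on the test sequence, they found that two sources are indistinguishable when their total variation distance is at most

$$L+\frac{\alpha}{1-\alpha}\quad\text{(addition of samples)},\qquad L+2\alpha\quad\text{(replacement of samples)}.\tag{1}$$

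The two kinds of corruption thus differ by less than a factor of two. They also found that the attacker gains nothing by targeting the corruption at the test sequence.

This analysis uses the method of types, and so requires sequences much longer than the alphabet size $k$. It leaves open how much of the security promised by (1) is available on a shorter test sequence. We answer this question by computing the *indistinguishability radius*, the sharp threshold that takes the place of (1) when $k$ grows. The table gives the radius when the training length $m$ satisfies $m/k\to\infty$. A radius of 1 means that the defender is blind.

| Attack | $k^{1-\frac1r}\ll n\ll k^{1-\frac1{r+1}}$ | $n\sim\beta k/\ln k$ | $n\sim\beta k$ |
|---|---|---|---|
| Non-targeted addition, $L=0$ | $\Delta^{\rm pol}_r$ | $\alpha/(1-\alpha)$ | $\alpha/(1-\alpha)$ |
| Non-targeted replacement, $L=0$ | $1$ | $\Delta^{\rm Bes}_\beta$ | $2\alpha$ |
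| Targeted corruption, or $L>0$ | $1$ | $1$ | $\Delta^{\rm Poi}_\beta$ |

Each diagonal entry is the value of a single-letter extremal problem. Our contributions are the following.

1. We solve the addition game. Every distance above the limit (1) can be detected with a polynomially sublinear test sequence (Theorem 1 and Corollary 1, Section IV).
2. We solve the replacement game at the scale $k/\ln k$, and evaluate the solution at both ends of the transition (Theorems 2 and 3, Section V). This is our main result. It also gives the sharp threshold for tolerant identity testing (Corollary 2).
3. We solve all versions of the game when $n$ is proportional to $k$, including the case $m=cn$ considered in [5]. Targeting turns out to raise the required test length from about $\sqrt k$ to order $k$ (Theorem 4 and Corollary 3, Section VI).

Large alphabets without an attacker are studied in [6], [7]. The work closest to ours concerns tolerant testing. Valiant and Valiant [8] discovered the scale $k/\ln k$, and the dependence on the distances was refined in [9], [10]. To our knowledge, no earlier result identifies the leading constant. Up to constants, the first step of our staircase is the $\chi^2$-tolerant test of [11]. Different contamination models have been compared for Gaussian means [12], for two known sources [13], and in general up to polynomial factors [14]. The observation that an attacker who sees a sample can tamper with its repeated symbols appears in [14].

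We borrow several techniques: moment matching with independent symbol weights [15], [16], estimation of power sums [17], and splitting of symbols [18]. Laguerre polynomials were used in a related lower bound in [19], and Bernstein's constant arises in a Gaussian problem in [20]. The new ingredient in Theorem 2 is that a single inequality for Laguerre polynomials controls both the defender's variance and the attacker's visibility, with the same exponent.

Section II fixes the notation and Section III defines the game. Sections IV–VI treat the three scales, and Section VII concludes. Technical lemmas and the evaluation of the extremal problem are in the Appendix.

## II. Notation and definitions

The alphabet is $\{1,\dots,k\}$. Limits are taken as $k\to\infty$, and the lengths $m,n$ tend to infinity with $k$. We write $a\ll b$ for $a/b\to0$, and "whp" for "with probability tending to one". Rounding of lengths is ignored. We put $u_\pm=\max(\pm u,0)$, and denote the total variation distance by $d(P,Q)=\sum_i(P(i)-Q(i))_+$. The *weight* of symbol $i$ under $P$ is $kP(i)$, so weights average to one.

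The squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2$ is at most twice the total variation distance. If it is $o(1/k)$, then the total variation distance between the $k$-fold products tends to zero.

Let $\pi_j(\mu)=e^{-\mu}\mu^j/j!$. If $\mathrm{Poi}(\lambda k)$ samples are drawn from a source with weights $y_i$, the symbol counts are independent $\mathrm{Poi}(\lambda y_i)$ variables. A defender with $n$ samples can arrange this whp, with $\lambda\sim n/k$, by discarding a few samples. We call this *Poissonisation*.

### A. Laguerre polynomials and band-limited functions

Let $\ell_j$ be the Laguerre polynomial of degree $j$, let $J_0$ be the Bessel function of order zero, and put $\varphi_s(y)=J_0(2\sqrt{sy})$. For $s,\mu\ge0$ we have $|\varphi_s(\mu)|\le1$ and

$$\sum_{j\ge0}\pi_j(\mu)\,\ell_j(s)=\varphi_s(\mu),\tag{2}$$

$$\pi_j(\mu)=\int_0^\infty e^{-s}\ell_j(s)\,\varphi_s(\mu)\,ds,\tag{3}$$

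$$|\ell_j(s)|\le e^{s/2}.\tag{4}$$

Formulas (2) and (4) are classical [21, §5.1 and §7.21]. To obtain (3), take $c=1-w$ in $\int_0^\infty e^{-s/c}\varphi_s(\mu)\,ds=ce^{-c\mu}$, and expand by means of $\sum_j\ell_j(s)w^j=(1-w)^{-1}e^{-sw/(1-w)}$.

**Definition 1.** Two laws on $[0,\infty)$ with finite means are *$\beta$-equivalent* if they give the same expectation to $\varphi_s$ for every $s\in[0,\beta]$.

In other words, their Hankel transforms agree on $[0,\beta]$. Let $\mathcal B_\beta$ be the space of functions $g=\int_{[0,\beta]}\varphi_s\,\nu(ds)$ with $\nu$ a finite signed measure, and let $\|g\|$ be the total mass of $|\nu|$. The following lemma is proved in Appendix A.

**Lemma 1.** *Let $\beta>0$.*

*(a) There are functions $W_\eta:[0,\infty)\to[0,1]$, $\eta>0$, such that $W_\eta\varphi_s\in\mathcal B_\beta$ whenever $\sqrt s+\eta\le\sqrt\beta$. Each decays faster than every power, and $W_\eta\to1$ pointwise as $\eta\to0$.*

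*(b) Let $g$ be entire, with $g(y)=O(1+y)$ on $[0,\infty)$, and let $\zeta\mapsto g(\zeta^2)$ have exponential type less than $2\sqrt\beta$. Then $\beta$-equivalent laws give $g$ the same expectation. In particular, they have the same mean.*

*(c) There are functions $G_c\in\mathcal B_\beta$, $c\ge0$, jointly continuous in $(c,y)$, and a constant $C=C(\beta)$, such that*
$$0\le G_c\le c,\qquad \|G_c\|\le Cc^2,\qquad |G_c(y)-(c-y)_+|\le C\sqrt c .$$

## III. Source identification game over large alphabets

### A. Structure of the game

Fix $0<\alpha<1/2$, $L\ge0$ and $0<\delta\le1$. A clean training sequence is drawn from a memoryless source $P_X$. A test sequence of length $n$ is drawn independently from a memoryless source $P_Y$. Under $H_0$ we have $P_Y=P_X$, and under $H_1$ we have $d(P_X,P_Y)\ge\delta$. The sources are otherwise arbitrary. They are known to the attacker A and unknown to the defender D.

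### B. Defender's strategies

D observes the two sequences after the attack and may apply any decision rule, randomised or not.

### C. Attacker's strategies

The attacks are those of [5].

- In the *addition* game, A sees $(1-\alpha)m$ clean training samples and adds $\alpha m$ of his own.
- In the *replacement* game, A sees $m$ clean training samples and changes at most $\alpha m$.

The result is then shuffled. Replacement can clearly simulate addition.

The training sequence is corrupted under both hypotheses. Under $H_1$, A may also change $Ln$ test samples. In the *targeted* games, the corruption of the training sequence under $H_1$ may depend on the test sequence. In every other case it is chosen without seeing the test sequence.

### D. Payoff

D minimises $\sup P_{fp}+\sup P_{fn}$, the sum of the worst false positive and worst false negative probabilities over sources and attacks. We say that D *wins* if the optimal value tends to 0, and that A *wins* if it tends to 1. For $L=0$ the value is non-increasing in $n$, since D can ignore test samples.

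**Definition 2.** The game has *indistinguishability radius* $\Delta$ if A wins for every $\delta<\Delta$ and D wins for every $\delta>\Delta$.

Inverting the radius as a function of $\alpha$ or of $L$ gives the blinding corruption level or the security margin of [5], for the worst pair of sources at distance $\delta$.

### E. Single-letter configurations

We describe an attack by the weights of a random symbol under $P_X$, $P_Y$ and the corrupted training sequence.

**Definition 3.** A *configuration* is a triple $(x,y,t)$ of nonnegative random variables of mean one such that
$$t\ge(1-\alpha)x\quad\text{(addition)},\qquad E(t-x)_+\le\alpha\quad\text{(replacement)}.$$
Its *separation* is $E(x-y)_+$. It is *null* if $y=x$.

**Lemma 2.** *Consider a null configuration and a configuration with separation greater than $\delta$. There is $\eta_0>0$ with the following property. Let $\lambda\ge(1-\eta_0)n/k$, and let $N$ be $\mathrm{Poi}(\lambda y)$ given $(x,y,t)$. If the two laws of $(t,N)$ have squared Hellinger distance $o(1/k)$, then A wins the non-targeted game with $L=0$.*

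*In the replacement game, the same holds after perturbing $y$ by at most $\eta_0$ in $L^1$ norm, with $x=y$ maintained in the null configuration.*

*Proof.* Choose $\varepsilon>0$ such that the separation exceeds $(1+\varepsilon)\delta$. Under each hypothesis, give the symbols $i<k$ independent copies $(x_i,y_i,t_i,N_i)$ of the corresponding variables. Symbol $k$ serves as a reservoir. It has $x_k=y_k=\varepsilon k$ and $N_k\sim\mathrm{Poi}(\lambda\varepsilon k)$, with $t_k=(1-\alpha)\varepsilon k$ for addition and $t_k=\varepsilon k$ for replacement. Normalise the vectors $x,y,t$ to obtain pmfs $P_X,P_Y,T$.

By the law of large numbers, there is $\alpha'<\alpha$ such that the following hold whp:

- $T\ge(1-\alpha')P_X$ for addition, and $d(T,P_X)\le\alpha'$ for replacement;
- $d(P_X,P_Y)>\delta$ under $H_1$;
- $\sum_iN_i>n$.

These inequalities hold with constant relative slack. They therefore survive the perturbations in the statement when $\eta_0$ is small.

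List $N_i$ copies of each symbol $i$ in random order, and let the first $n$ entries be the test sequence. Let the corrupted training sequence consist of $m$ independent draws from $T$. For addition, write $T=(1-\alpha')P_X+\alpha'Q$, and let the clean sequence be the first $(1-\alpha)m$ draws that come from the component $P_X$. For replacement, couple each draw maximally with a clean draw from $P_X$. In the unlikely event that a list is too short, complete it with fresh samples.

Given all the $x_i$ and $y_i$, the clean training sequence and the test sequence have the correct laws. The test sequence is also independent of the pair of training sequences. So A can draw the corrupted sequence from its conditional law given the clean one and the $x_i,y_i$. Outside an event of vanishing probability, this is an admissible non-targeted attack.

Outside that event, D's observations are obtained from $(t_i,N_i)_{i\le k}$ by a random map that is the same under both hypotheses. The two laws of this array have vanishing total variation distance, so A wins. ∎

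The lemma shows that the values (1) with $L=0$ are lower bounds at all lengths. Take $t=1$, and use the same $y$ in the null configuration. For addition, let $x$ and $y$ vanish on disjoint events of probability $\alpha$ and equal $1/(1-\alpha)$ elsewhere. For replacement, let $(x,y)=(1\pm2\alpha,1\mp2\alpha)$ with a fair sign.

## IV. Source identification with addition of training samples

In this section and the next, the attack is non-targeted, $L=0$ and $m\gg k$.

### A. Solution of the game

Put $b=1/(1-\alpha)$. Let $\Delta^{\rm pol}_r(\alpha)$ be the supremum of the separation over bounded configurations with $t=1$ in which $y$ has the same first $r$ moments as some random variable with values in $[0,b]$.

**Theorem 1.** *Let $r\ge1$, $m\gg k$ and $k^{1-1/r}\ll n\ll k^{1-1/(r+1)}$. The non-targeted addition game with $L=0$ has radius $\Delta^{\rm pol}_r(\alpha)$.*

*Proof.* Suppose first that $\delta<\Delta^{\rm pol}_r$. The variable in $[0,b]$ defines a null configuration with $t=1$. Put $\lambda=n/k$. For bounded $y$ and $j\le r$, the function $\pi_j(\lambda y)$ is within $O(\lambda^{r+1})$ of a polynomial of degree $r$ in $y$. Counts above $r$ have probability $O(\lambda^{r+1})$. The two laws of $N$ are therefore at total variation distance $O(\lambda^{r+1})=o(1/k)$, and Lemma 2 applies.

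Now suppose that $\delta>\Delta^{\rm pol}_r$. Taking $x=1$ and concentrating $y$ on a rare event shows that $\Delta_1^{\rm pol}=1$, so $r\ge2$. Let $\mathcal M_b$ be the compact convex set of vectors $(Ey^2,\dots,Ey^r)$ with $0\le y\le b$ and $Ey=1$. A law whose support is all of $[0,b]$ gives an interior point. Otherwise some nonzero polynomial, nonnegative on $[0,b]$, would have zero expectation.

We first establish a margin.

*Claim.* There is $\eta>0$ such that, if $x,y$ are bounded, nonnegative and of mean one, with $x\le b+\eta$ and $E(x-y)_+\ge\delta-\eta$, then the moment vector of $y$ is farther than $\eta$ from $\mathcal M_{b+\eta}$.

Fix $\varepsilon>0$ with $(1-\varepsilon)^2\delta>\Delta^{\rm pol}_r$, and suppose that the claim fails for a very small $\eta$. Apply the map $u\mapsto1+(1-\varepsilon)(u-1)$ to $x$ and $y$. Now $x\le b$, and the moment vector of $y$ is within $O(\eta)$ of $\mathcal M_b$. Next, with probability $\varepsilon$ replace $(x,y)$ by $(w,w)$, where $w\in[0,b]$ gives an interior point of $\mathcal M_b$. By convexity, the new moment vector lies in $\mathcal M_b$. The separation is at least $(1-\varepsilon)^2(\delta-\eta)>\Delta_r^{\rm pol}$, a contradiction. This proves the claim.

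Let $x_i$ and $t_i$ be the weights under $P_X$ and under the type of the corrupted training sequence. Take a new small constant $\varepsilon$. D splits symbol $i$ into $\lfloor t_i/\varepsilon\rfloor+2$ copies and assigns each test sample to a random copy. This preserves $d(P_X,P_Y)$. The new alphabet has size $K\le k(1+2\varepsilon)/\varepsilon$, and on it each copy of $i$ has $P_X$-weight
$$\tilde x_i\le(1+2\varepsilon)\frac{x_i}{t_i+\varepsilon}.$$

Call $i$ *bad* if $x_i>\varepsilon$ and its weight in the clean training sequence is below $(1-\varepsilon)x_i$. Every other symbol satisfies $\tilde x_i\le b(1+2\varepsilon)/(1-\varepsilon)<b+\eta/2$. By the Chernoff bound, the expected contribution of bad symbols to the $j$-th moment of $\tilde x$, for $1\le j\le r$, is at most
$$\sup_{x>\varepsilon}\,(3x/\varepsilon)^{j-1}\exp\!\big(-\varepsilon^2(1-\alpha)mx/(2k)\big)\longrightarrow0 .$$
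Set the bad weights to zero and renormalise. Whp this gives weights bounded by $b+\eta$ that differ from $\tilde x$ by $o(1)$, both in $L^1$ and in the first $r$ moments.

D now Poissonises the test sequence. Given the training data, the counts $N_i$ on the new alphabet are independent Poisson variables with some means $\mu_i$. For $2\le j\le r$, the statistic $\sum_iN_i(N_i-1)\cdots(N_i-j+1)$ has mean $S_j=\sum_i\mu_i^j$. Its variance is
$$O\Big(\sum_i(\mu_i^j+\mu_i^{2j-1})\Big)=O\big(S_j+S_j^{2-1/j}\big).$$
By Jensen's inequality, $S_j\ge(1-o(1))n^j/K^{j-1}\to\infty$. Hence D can estimate the first $r$ moments of the $P_Y$-weights with vanishing relative error, uniformly in $P_Y$.

D accepts $H_0$ if the estimated moment vector is within $\eta/2$ of $\mathcal M_{b+\eta}$. Under $H_0$ he accepts whp. Under $H_1$, acceptance together with a small relative error would put the true vector within $\eta$ of $\mathcal M_{b+\eta}$, which the claim excludes. ∎

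### B. Blinding corruption level

**Corollary 1.** *For every $r$,*
$$\frac{\alpha}{1-\alpha}<\Delta^{\rm pol}_r(\alpha)\le\frac{\alpha+1/r}{1-\alpha}.$$
*Moreover,*
$$\Delta^{\rm pol}_2(\alpha)=\begin{cases}\dfrac{\sqrt\alpha}{2(1-\sqrt\alpha)},&\alpha\le1/4,\\[2mm]2\alpha,&\alpha\ge1/4.\end{cases}$$

*Proof.* Bernoulli's inequality gives $(y-b)_+\le(b/r)(y/b)^r$. Since $Ey^r\le b^r$, the separation satisfies $E(y-x)_+\le E(y-b)_++E(b-x)\le b/r+b-1$.

For the lower bound, take a mean-one $y$ that equals $b$ on an event $F$ of probability $\alpha$ and has support $[0,b]$ off $F$. Its moment vector is interior to $\mathcal M_b$. It remains so if we raise $y$ slightly on $F$ and scale it down off $F$ to keep the mean. With $x=b\mathbf 1_{F^c}$, the separation exceeds $\alpha b$.

For $r=2$, the constraint is $\operatorname{Var}y\le a$, where $a=b-1$. If $\{y>x\}$ has probability $p$, the Cauchy–Schwarz inequality and $0\le x\le b$ bound the separation by
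$$p+\sqrt{ap(1-p)}-b(p-\alpha)_+ .$$
Two-valued variables attain this bound for $p\le1-\alpha$. The maximum is at $p=\max\{\alpha,(1-\sqrt\alpha)/2\}$ and has the stated value. ∎

The staircase therefore has infinitely many steps. By monotonicity in $n$, the radius is $\alpha/(1-\alpha)$ as soon as $n\ge k^{1-o(1)}$. For $\sqrt k\ll n\ll k^{2/3}$ and $\delta\le1/2$, the blinding level is $\big(2\delta/(1+2\delta)\big)^2$, compared with $\delta/(1+\delta)$ for a fixed alphabet.

## V. Source identification with replacement of training samples

### A. Solution of the game

Call two configurations *$\beta$-matched* if $t$ has the same law in both and, for almost every $t$, the two conditional laws of $y$ are $\beta$-equivalent. Let $\Delta^{\rm Bes}_\beta(\alpha)$ be the supremum of the separation over the configurations that are $\beta$-matched to a null one.

**Theorem 2.** *Let $0<\beta<\infty$, $m\gg k$ and $n\sim\beta k/\ln k$. The non-targeted replacement game with $L=0$ has radius $\Delta^{\rm Bes}_\beta(\alpha)$.*

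*Proof.* **The attacker's side.** Let $\delta<\Delta^{\rm Bes}_\beta$, and take a matched pair with separation above $\delta$. Let $\eta_0$ be given by Lemma 2, and put $\lambda=(1-\eta_0)n/k$.

We modify both configurations. With probability $(1-\eta)W_\eta(y)$ keep $y$, and otherwise redraw it from the density $2(1+y)^{-3}$. For small $\eta$ this changes $y$ by less than $\eta_0$ in $L^1$. Put $\beta'=(\sqrt\beta-\eta)^2$, and take $\eta$ so small that $\beta'>(1-\eta_0)\beta$. Then, for some $c>0$ and all large $k$,
$$e^{-\beta'/\lambda}\le k^{-1-c}.$$

Condition on $t$. Let $\nu$ be the difference of the two original conditional laws of $y$, and let $p_j,q_j$ be the two pmfs of $N$ after the modification. Since $W_\eta\in\mathcal B_\beta$, the probability of redrawing is the same in both configurations. The redrawn parts thus cancel, and (3) gives
$$p_j-q_j=(1-\eta)\int_0^\infty e^{-s}\ell_j(s)\Big[\int\varphi_{\lambda s}W_\eta\,d\nu\Big]ds .$$
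The bracket is at most 2 in absolute value, and by Lemma 1(a) it vanishes for $\lambda s\le\beta'$. From (4) we obtain
$$|p_j-q_j|\le4e^{-\beta'/(2\lambda)}\le4k^{-(1+c)/2}.\tag{5}$$

The probability of redrawing is at least $\eta$. Since $\pi_j(\cdot)$ is a probability density with mean $j+1$, Jensen's inequality gives
$$p_j\ge\eta\int_0^\infty\frac{2\pi_j(\lambda y)}{(1+y)^3}\,dy\ge\frac{2\eta\lambda^2}{(\lambda+j+1)^3}.\tag{6}$$
Put $J=k^{c/5}$. By (5) and (6),
$$\sum_{j\le J}(\sqrt{p_j}-\sqrt{q_j})^2\le\sum_{j\le J}\frac{(p_j-q_j)^2}{p_j}=O\big(k^{-1-c}J^4\ln^2k\big)=o(1/k).$$
For the remaining terms, Markov's inequality and the decay of $W_\eta$ give, for every fixed $l$,
$$\sum_{j>J}|p_j-q_j|\le2\sup_yW_\eta(y)\Pr\{\mathrm{Poi}(\lambda y)>J\}=O(J^{-l}).$$
This is also $o(1/k)$ when $l$ is large. The bounds are uniform in $t$, so A wins by Lemma 2.

**The defender's side.** Let $\delta>\Delta^{\rm Bes}_\beta$. Let $T$ be the type of the corrupted training sequence, and let $x_i,y_i,t_i$ be the weights of $P_X,P_Y,T$. The clean type is at expected distance at most $\sqrt{k/m}$ from $P_X$. Hence, whp,
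$$d(P_X,T)\le\alpha+(k/m)^{1/4}.\tag{7}$$

Take $G_c\in\mathcal B_{\beta/2}$ from Lemma 1(c). Let $\Phi$ be the vector of all the averages
$$\frac1k\sum_ie^{-qt_i}\varphi_s(y_i),\qquad\frac1k\sum_iG_{qt_i}(y_i),\tag{8}$$
with rational $q\ge0$ and rational $s\in[0,\beta)$. It lies in a countable product of compact intervals, which we equip with a metric.

D can estimate each coordinate consistently, uniformly in $P_Y$ and $T$. Let $N_i$ be the Poissonised counts, so that $\lambda\sim\beta/\ln k$. By (2), $\ell_{N_i}(s/\lambda)$ is an unbiased estimate of $\varphi_s(y_i)$. By (4),
$$|\ell_{N_i}(s/\lambda)|\le e^{s/(2\lambda)}=k^{s/(2\beta)+o(1)}.\tag{9}$$
The resulting estimate of the first average in (8) has variance at most $k^{s/\beta-1+o(1)}\to0$.

For the second average, consider first the symbols with $t_i\le k^{1/10}$. Lemma 1(c) and (9) give unbiased estimates of $G_{qt_i}(y_i)$ bounded by $k^{1/5+1/4+o(1)}$, so the variance again vanishes. There are at most $k^{9/10}$ other symbols, and for them D uses $(qt_i-N_i/\lambda)_+$. By Cauchy–Schwarz, their expected contribution to the error is at most
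$$\frac1k\sum_{i:\,t_i>k^{1/10}}\Big(\sqrt{y_i/\lambda}+C\sqrt{qt_i}\Big)=O\big(k^{-1/20}\sqrt{\ln k}\big).$$

For $h=0,1$, let $\mathcal K_h$ be the set of limit points of $\Phi$, as $k\to\infty$, along triples $(P_X,P_Y,T)$ satisfying $H_h$ and (7). These sets are compact. Under $H_h$, the distance from D's estimate to $\mathcal K_h$ tends to zero in probability, uniformly. If the two sets are disjoint, D wins by choosing the nearer one.

Suppose that they intersect. Apply Lemma 3(a) of Appendix B to the empirical laws of $(x_i,y_i,t_i)$ along the two corresponding sequences. It gives limit laws $\rho_h$, and measures $\rho_h^\infty$ that account for the symbols of unbounded weight.

The first averages in (8) have equal limits. By uniqueness of the Laplace transform and continuity in $s$, the laws $\rho_0,\rho_1$ have the same $t$-marginal and $\beta$-equivalent conditional laws of $y$. They therefore give equal integrals to $t$, $y$ and $G_{qt}(y)$. The weights average to one, and the second average in (8) converges to
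$$\int G_{qt}(y)\,d\rho_h+\int(qt-y)_+\,d\rho_h^\infty .$$
It follows that $\rho_0^\infty,\rho_1^\infty$ give equal integrals to $t$, $y$ and every $(qt-y)_+$ with $q$ rational.

Lemma 3(b) now supplies measures $\sigma_h$ with a common $(t,y)$-marginal. By (A2), the laws $(1-\varepsilon)\rho_h+\sigma_h$ are configurations. The first is null, and the second has separation at least $(1-\varepsilon)\delta$. They are $\beta$-matched, which contradicts $\delta>\Delta^{\rm Bes}_\beta$ when $\varepsilon$ is small. ∎

The threshold is sharp because (5) and (9) come from the same inequality (4). A frequency $s$ can be measured when $e^{s/\lambda}$ is polynomially smaller than $k$, and can be hidden when it is polynomially larger.

### B. Blinding corruption level

Let $B=0.2801\ldots$ be Bernstein's constant. It is the error of the best uniform approximation of $|\xi|$ on $\mathbb R$ by entire functions of exponential type at most one. The next theorem is proved in Appendix C.

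**Theorem 3.** *(a) For fixed $0<\kappa\le1$ and fixed $\alpha$,*
$$\lim_{\beta\to0}\Delta^{\rm Bes}_\beta(\kappa\beta)=\frac{\sqrt\kappa}{2},\qquad\lim_{\beta\to0}\Delta^{\rm Bes}_\beta(\alpha)=1 .$$
*(b) For fixed $\alpha$, as $\beta\to\infty$,*
$$(1-2\alpha)B-o(1)\le\sqrt\beta\,\big(\Delta^{\rm Bes}_\beta(\alpha)-2\alpha\big)\le\sqrt{1+\alpha}\,B+o(1).$$

By monotonicity in $n$, the radius is 1 for $n\ll k/\ln k$ and $2\alpha$ for $n\gg k/\ln k$. For $\delta<1/2$, part (a) identifies the critical length as
$$n^*=\frac{\alpha}{4\delta^2}\cdot\frac{k}{\ln k}.$$
More precisely, given $0<\varepsilon<1$, for all small enough $\alpha$ the defender wins with $(1+\varepsilon)n^*$ samples and the attacker wins against $(1-\varepsilon)n^*$. Part (b) says that coming within a small $\eta$ of the limit $2\alpha$ takes $B^2k/(\eta^2\ln k)$ samples, up to a factor $1+O(\alpha)$.

### C. Tolerant identity testing

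In tolerant identity testing, a pmf $T$ is known and one receives $n$ samples from an unknown $P$. The task is to distinguish $d(P,T)\le\alpha$ from $d(P,T)\ge\delta$. Define $\Theta_\beta(\alpha)$ like $\Delta^{\rm Bes}_\beta(\alpha)$, with the additional requirement $x=t$ in the configuration whose separation is maximised.

**Corollary 2.** *Let $n\sim\beta k/\ln k$. For the worst $T$, the minimax sum of the error probabilities tends to 0 if $\delta>\Theta_\beta(\alpha)$, and to 1 if $\delta<\Theta_\beta(\alpha)$. Theorem 3 holds for $\Theta_\beta$, with $\Theta_\beta(\alpha)-\alpha$ as the difference in part (b).*

*Proof.* Repeat the proof of Theorem 2 with $P_X=T$ under $H_1$. The proof of Lemma 2 allows $T$ to be revealed to D, and (A2) preserves the constraint $E|x-t|=0$. Appendix C bounds $E(t-y)_+$ from above and below, which gives the last assertion. ∎

## VI. Targeted corruption and distortion of the test sequence

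### A. Solution of the games

Let $n/k\to\beta\in(0,\infty)$ and $m/k\to\gamma\in(0,\infty]$. Put $\gamma_1=(1-\alpha)\gamma$ for addition and $\gamma_1=\gamma$ for replacement. We now also track the weights $\hat x,\hat y$ in the two clean sequences and the weight $z$ in the attacked test sequence.

**Definition 4.** An *extended configuration* is a nonnegative random vector $(x,y,\hat x,t,\hat y,z)$ with mean-one coordinates such that:

1. Given $(x,y)$, the variable $\gamma_1\hat x$ is $\mathrm{Poi}(\gamma_1x)$, and $\gamma t$ is an integer. If $\gamma=\infty$, we require instead that $\hat x=x$.
2. We have $t\ge(1-\alpha)\hat x$ for addition, and $E(t-\hat x)_+\le\alpha$ for replacement.
3. The variable $\beta\hat y$ is $\mathrm{Poi}(\beta y)$ given $(x,y,\hat x)$ in the targeted game, and given $(x,y,\hat x,t)$ in the non-targeted game.
4. The variable $\beta z$ is an integer, and $E(\hat y-z)_+\le L$.

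It is *null* if $y=x$, $z=\hat y$ and condition 3 holds in its non-targeted form.

Let $\Delta^{\rm Poi}_\beta$ be the supremum of $E(x-y)_+$ over the extended configurations in which $(t,z)$ has the same law as in some null one.

**Theorem 4.** *For these lengths and every $L\ge0$, each of the four games has radius equal to its own $\Delta^{\rm Poi}_\beta$.*

*Proof.* **The attacker's side.** Let $\delta<\Delta^{\rm Poi}_\beta$. We follow Lemma 2 with $\lambda=\beta$, giving the symbols $i<k$ independent extended configurations. The reservoir has $z_k=\hat y_k$. If $\gamma<\infty$, it also has $\gamma t_k=\gamma_1\hat x_k\sim\mathrm{Poi}(\gamma_1\varepsilon k)$.

Form two lists with multiplicities $\beta\hat y_i$ and $\beta z_i$. Whp both have length $(1+\varepsilon+o(1))n$. Pair every item of the shorter list with an item of the longer one, matching equal symbols whenever possible. Draw $n$ items in random order from the longer list. From the shorter list take their partners, and fill the $o(n)$ gaps with random unused items.

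By symmetry, both selections are uniform. They serve as the clean and the attacked test sequences. They differ in a fraction at most $L/(1+\varepsilon)+o(1)$ of the positions whp, and they coincide when $z=\hat y$, in particular when $L=0$.

If $\gamma=\infty$, generate the training sequences as in Lemma 2. If $\gamma<\infty$, use lists with multiplicities $\gamma_1\hat x_i$ and $\gamma t_i$. For replacement, pair them as above. For addition, the first list is contained in the second, and whp it makes up a fraction bounded away from $1-\alpha$ from above. Order the second list at random. Whp its first $m$ items include the first $(1-\alpha)m$ genuine ones, and these two selections are the corrupted and the clean sequences.

Conditions 1 and 3 give the clean sequences the correct joint law, and make the corruption non-targeted where this is required. D sees a random function of $(t_i,z_i)_{i\le k}$, and this array has the same law under both hypotheses. Hence A wins.

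**The defender's side.** Let $\delta>\Delta^{\rm Poi}_\beta$. Let $\hat x_i,t_i,\hat y_i,z_i$ be the four counts of symbol $i$, divided by $\gamma_1,\gamma,\beta,\beta$ respectively. If $\gamma=\infty$, use the weights of the two training types instead. D computes the vector $\Phi$ of the averages of $e^{-qt_i-q'z_i}$ and $(qt_i-z_i)_+$, for rational $q,q'\ge0$.

The clean test counts can be coupled with independent $\mathrm{Poi}(\beta y_i)$ variables so that the total discrepancy is $o(k)$ whp. Chebyshev's inequality then shows that
$$\frac1k\sum_if_i\,\big(\mathbf 1\{\beta\hat y_i=j\}-\pi_j(\beta y_i)\big)\quad\text{and}\quad\frac1k\sum_i\big(|\hat y_i-y_i|-a(y_i)\big)\tag{10}$$
tend to zero in probability, uniformly over sources and attacks. Here $a(y)=E|\mathrm{Poi}(\beta y)/\beta-y|\le\sqrt{y/\beta}$, and $f_i$ is a fixed bounded continuous function of the conditioning variables in condition 3. The analogous statements hold for $\hat x$. If $\gamma=\infty$, we simply have $\frac1k\sum_i|\hat x_i-x_i|\to0$.

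Take a countable family of functions $f$ that determines measures. By diagonalisation, there are events of probability tending uniformly to one on which all these quantities tend to zero. Define $\mathcal K_0,\mathcal K_1$ as in Theorem 2, using the outcomes in these events. Again it suffices to show that they are disjoint.

If they are not, Lemma 3(a) gives limits $(\rho_h,\rho_h^\infty)$ of the six-dimensional empirical laws. Equality of the limits of $\Phi$ shows that $\rho_0,\rho_1$ have the same $(t,z)$-marginal. It then shows that Lemma 3(b) applies to the coordinates $(t,z)$. The first quantity in (10) and its analogue give conditions 1 and 3 under $\rho_h$. In particular, $\int|\hat y-y|\,d\rho_h=\int a(y)\,d\rho_h$. The second quantity therefore gives $\hat y=y$ under $\rho_h^\infty$, and likewise $\hat x=x$.

Consider $(1-\varepsilon)\rho_h+\sigma_h$, and let $\Pi,\Pi'$ be independent Poisson processes of unit rate. On the component $\sigma_h$, replace $(\hat y,z)$ by $(\Pi(\beta y),\Pi(\beta z))/\beta$. If $\gamma<\infty$, also replace $(\hat x,t)$ there by $(\Pi'(\gamma_1x)/\gamma_1,\Pi'(\gamma t)/\gamma)$. These substitutions preserve the means, the constraints in conditions 2 and 4, and the equality of the $(t,z)$-marginals. By (A2) we obtain a null extended configuration and one with $E(x-y)_+\ge(1-\varepsilon)\delta$. For small $\varepsilon$ this is a contradiction. ∎

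### B. Comparison of the games

**Corollary 3.** *(a) The radius $\Delta^{\rm Poi}_\beta$ exceeds the value (1) by at most $\beta^{-1/2}+\gamma_1^{-1/2}$.*

*(b) If $m\gg k$, both targeted games satisfy*
$$\Delta^{\rm Poi}_\beta\ge\min\Big\{1,\ \frac{\alpha}{(1-\alpha)(1-e^{-2\beta})}\Big\}.$$

*(c) The radius is 1 in each of the following cases: the corruption is targeted and $n\ll k\ll m$; $L>0$ and $n\ll k$; $m\ll k$.*

*Proof.* (a) Glue the two extended configurations along $(t,z)$. By condition 2, half the $L^1$ distance between their two variables $\hat x$ is at most $\alpha/(1-\alpha)$ or $2\alpha$. Now apply the triangle inequality, using $E|\hat x-x|\le\gamma_1^{-1/2}$ and $E|\hat y-y|\le\beta^{-1/2}$.

(b) It suffices to treat addition with $z=\hat y$. Put $q=1-e^{-2\beta}$ and $t_*=2(1-\alpha)$, and let $\delta<1$ satisfy $(1-\alpha)\delta q\le\alpha$. Let $I$ be an independent Bernoulli variable of mean $q$. Choose $(x,y,t)$ as follows, where $c\ge1-\alpha$ makes $Et=1$.

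| Probability | Under $H_1$ | Under $H_0$ |
|---|---|---|
| $\delta/2$ | $(2,0,t_*)$ | $(0,0,t_*I)$ |
| $\delta/2$ | $(0,2,t_*\mathbf 1\{\hat y>0\})$ | $(2,2,t_*)$ |
| $1-\delta$ | $(1,1,c)$ | $(1,1,c)$ |

In both columns, the first two rows give mass $\delta/2$ to $(t,z)=(t_*,0)$ and mass $(1-q)\delta/2$ to $(0,0)$. The remaining masses also agree, and the separation is $\delta$.

(c) The first case follows from (b) and monotonicity in $n$.

In the second case, let $P_X$ be uniform, and let A supply only genuine training samples. Under $H_1$, let $P_Y$ be uniform on a random set of $\varepsilon k$ symbols. The test sequence has $o(n)$ repetitions whp. Replacing them by random unused symbols gives a uniform sequence of distinct symbols. Such a sequence can in turn be coupled with an i.i.d. uniform one at a cost of $o(n)$ changes. So A wins for $\delta<1-\varepsilon$.

In the third case, let $P_Y$ be uniform, and under $H_1$ let $P_X$ be uniform on a random set of $\varepsilon k$ symbols. Under either hypothesis, whp only $o(m)$ clean training samples carry a repeated symbol. A simulates a clean sequence of the other hypothesis and reproduces the multiplicities of its repeated symbols on random unused symbols. He fills the remaining places with distinct random unused symbols. The multiplicities now have the same law under both hypotheses, and by symmetry so do the shuffled sequences. ∎

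As an example, let $\alpha=0.01$, $\delta=0.1$, $L=0$ and $m\gg k$. Against non-targeted addition, any $n\gg\sqrt k$ suffices, since $\Delta^{\rm pol}_2=1/18$. Against non-targeted replacement, the required length is of order $k/\ln k$. Against either targeted attack, it is of order $k$.

## VII. Conclusions

We have determined the indistinguishability radius of the source identification game with corrupted training when the alphabet grows. The attacks that behave alike on a fixed alphabet have three different critical lengths. At these lengths the defender can measure, respectively, finitely many moments, a band of the Hankel transform, and the law of the counts. One practical consequence is that fixing the training data before the attacker sees the test sequence can give a quadratic saving in test samples.

Our results concern the worst pair of sources, Hamming distortion and vanishing error probabilities. We have not determined how fast the errors decay, or their limits at the breakpoints $n\asymp k^{1-1/r}$. The non-targeted games with $L=0$, $m\asymp k$ and $n\ll k$ also remain open, as do distortion measures that reflect a geometry on the alphabet.

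## Appendix

### A. Proof of Lemma 1

Write $y=|\mathbf p|^2$ with $\mathbf p\in\mathbb R^2$. Then $\varphi_s(y)$ is the average of $e^{i\langle\boldsymbol\xi,\mathbf p\rangle}$ over the circle $|\boldsymbol\xi|=2\sqrt s$. So $\mathcal B_\beta$ consists of the Fourier transforms of the finite radial signed measures on the disc of radius $2\sqrt\beta$.

Take a smooth, nonnegative, radial bump supported in the unit disc. Let $\psi$ be the square of its Fourier transform, normalised to have integral one. Then $0\le\psi\le\psi(0)$, $\psi$ is rapidly decreasing, and its spectrum lies in the disc of radius 2.

(a) Take $W_\eta(y)=\psi(\eta\mathbf p)/\psi(0)$. Multiplying functions convolves their spectra, so the radii add.

(b) For small $\eta$, the function $g(p_1^2+p_2^2)\,\psi(\eta\mathbf p)$ is entire of exponential type less than $2\sqrt\beta$, and it decays rapidly on $\mathbb R^2$. By the Paley–Wiener theorem [22, Ch. III], its Fourier transform is supported in the disc of radius $2\sqrt\beta$. This transform is bounded and radial, so $gW_\eta\in\mathcal B_\beta$. Let $\eta\to0$ and use dominated convergence.

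(c) Let $G_c$ be the convolution of $(c-|\mathbf p|^2)_+$ with $\beta\psi(\sqrt\beta\,\mathbf p)$. The first factor has integral $\pi c^2/2$, which bounds the Fourier transform of $G_c$ and hence $\|G_c\|$. It is also $2\sqrt c$-Lipschitz, which gives the approximation bound. ∎

### B. Limits of empirical laws

A vanishing fraction of the symbols may carry a constant fraction of the probability. We keep track of them by a standard compactification, as in [23]. Call $F$ *homogeneous* if it is continuous and $F(c\omega)=cF(\omega)$ for all $c\ge0$.

**Lemma 3.** *(a) Let $\rho^{(k)}$ be laws on $[0,\infty)^p$ whose coordinate means tend to one. Along a subsequence, there are a law $\rho$ and a finite measure $\rho^\infty$ on $\{\|\omega\|_1=1\}$ such that*
$$\int F\,d\rho^{(k)}\to\int F\,d\rho+\int F^\infty d\rho^\infty\tag{A1}$$
*whenever $F$ is continuous, $F^\infty$ is homogeneous and $F-F^\infty=o(\|\omega\|_1)$ at infinity.*

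*(b) Consider two such sequences, indexed by $h=0,1$, and two coordinates $t,v$. Suppose that $\rho_0^\infty,\rho_1^\infty$ give equal integrals to $t$, $v$ and $(qt-v)_+$ for all rational $q>0$. Then for $0<\varepsilon<1$ there are measures $\sigma_h$ of mass $\varepsilon$, with the same $(t,v)$-marginal, such that for every homogeneous $F$*
$$\int F\,d\big((1-\varepsilon)\rho_h+\sigma_h\big)=(1-\varepsilon)\lim\int F\,d\rho_h^{(k)}+\varepsilon F(1,\dots,1).\tag{A2}$$

*Proof.* (a) The measures $(1+\|\omega\|_1)\rho^{(k)}$ have bounded mass. A subsequence converges weakly on the radial compactification of the orthant. Let $(1+\|\omega\|_1)\rho$ be the finite part of the limit, and let $\rho^\infty$ be its part at infinity. The function $F/(1+\|\omega\|_1)$ extends continuously to the compactification, which gives (A1). Taking $F=1$ shows that $\rho$ is a law.

(b) Moving mass from $\omega$ to $c\omega$ and dividing it by $c$ preserves the integrals of homogeneous functions. Apply this to $(1-\varepsilon)\rho_h^\infty$, with $c=R/(t+v)$ where $t+v>0$ and $c=R$ elsewhere. For large $R$ the resulting mass is below $\varepsilon/2$.

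On the segment $t+v=R$, the functions $t$, $v$ and $(qt-v)_+$ span a dense subspace of the continuous functions. So the two $(t,v)$-marginals agree away from the origin. Finally, add mass $\varepsilon/2$ at $(2,\dots,2)$, and enough mass at the origin to bring the total to $\varepsilon$. ∎

### C. Proof of Theorem 3

Write $E_0,E_1$ for expectations in a matched pair, with $E_0$ referring to the null configuration. Put $u=y-t$ and $d_h=E_hu_-=\frac12E_h|u|$. Then $d_0\le\alpha$, and the separation is at most $\alpha+d_1$.

We use two theorems of Bernstein (see [24]). First, there is an even entire function $H$ of exponential type at most one with $\big|H(\xi)-|\xi|\big|\le B$ on $\mathbb R$. Second, the error of the best uniform approximation of $|\xi|$ on $[-l,l]$ by polynomials of degree $l$ tends to $B$.

**Upper bound in (b).** For $\zeta=\sqrt y$ and $a=\sqrt t$,
$$|u|=\zeta^2-a^2+(\zeta+a)|\zeta-a|-(\zeta-a)|\zeta+a| .$$
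On the right, replace each absolute value $|\xi|$ by $H(\sigma\xi)/\sigma$, where $\sigma<2\sqrt\beta$. The result is even in $\zeta$, so it is an entire function of $y$ to which Lemma 1(b) applies. It differs from $|u|$ by at most $2B\sqrt{\max(y,t)}/\sigma$. Letting $\sigma\to2\sqrt\beta$, we get for every event $S$ determined by $t$
$$E_1[|u|;S]\le E_0[|u|;S]+\frac B{\sqrt\beta}\sum_{h=0,1}E_h\big[\sqrt{\max(y,t)};S\big].\tag{A3}$$
Since $E_h\max(y,t)=1+d_h$, Jensen's inequality gives
$$d_1\le\alpha+\frac{B}{2\sqrt\beta}\big(\sqrt{1+\alpha}+\sqrt{1+d_1}\big).$$
This implies first $d_1\le\alpha+o(1)$, and then the stated bound.

**Lower bound in (b).** We first construct symmetric variables $\xi_0,\xi_1$ with finite variance whose characteristic functions agree on $[-1,1]$, and for which $E|\xi_1|-E|\xi_0|$ is arbitrarily close to $2B$.

By duality for best approximation [20, Lemma 1], for even $l$ there are symmetric laws $\nu_0,\nu_1$ on $[-l,l]$ with the same first $l$ moments and with $\int|\xi|\,d(\nu_1-\nu_0)\to2B$. Fix $\varepsilon>0$. For $|\omega|\le1-\varepsilon$, the function $e^{i\omega\xi}$ is within $O(e^{-cl})$ of a polynomial of degree $l-4$ on $[-l,l]$. Indeed, its $j$-th Chebyshev coefficient is at most $2e^{(1-\varepsilon)l\sinh\theta-j\theta}$ in modulus, for every $\theta>0$. Hence the Fourier transform of $\nu_1-\nu_0$ and its first four derivatives tend uniformly to zero on $|\omega|\le1-\varepsilon$.

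Multiply this transform by a fixed smooth even cutoff, supported in that interval and equal to one on $|\omega|\le1-2\varepsilon$. The product is the transform of an even function $f$ with $\int f=0$ and $\sup(1+\xi^4)|f(\xi)|\to0$. Add the density $f_+$ to $\nu_0$ and $f_-$ to $\nu_1$, normalise, and scale both variables by $1-2\varepsilon$. This gives $\xi_0,\xi_1$.

Put $y_h=(1+\xi_h/(2\sqrt\beta))^2$. For $s\le\beta$, the function $\varphi_s(y_h)$ is a superposition of the functions $e^{i\omega\xi_h}$ with $|\omega|\le1$. So the laws of $y_0,y_1$ are $\beta$-equivalent. Moreover,
$$Ey_h=1+O(1/\beta),\qquad E(1-y_h)_+=\frac{E|\xi_h|}{2\sqrt\beta}+O(1/\beta).$$

Take $t=1$. Let $y$ equal $y_h$, $\theta$ or $2-\theta'$, with probabilities $1-2\alpha$, $\alpha$ and $\alpha$. Here $\alpha\theta=(1-2\alpha)E(1-y_0)_+$, and $\theta'$ makes $Ey=1$. Both $\theta$ and $\theta'$ tend to zero as $\beta\to\infty$. Then $d_0=\alpha$ and
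$$d_1=\alpha+(1-2\alpha)\frac{E|\xi_1|-E|\xi_0|}{2\sqrt\beta}+O(1/\beta).$$
In the non-null configuration, let $x$ equal $1$, $2$ and $0$ in the three cases. Its separation is then $\alpha+d_1$, as required.

**Upper bound in (a).** Let $\alpha=\kappa\beta$ and $\beta\to0$. The entire function $g_s(u)=u\sin^2\sqrt{su}$ is nonnegative on $\mathbb R$, being equal to $|u|\sinh^2\sqrt{s|u|}$ for $u<0$. Since $u\ge-t$, Lemma 1(b) gives
$$E_1[g_s(u);\beta t\le R]=E_0[g_s(u);\beta t\le R]\le\alpha\cosh^2\sqrt R\tag{A4}$$
for every $R>0$ and $s<\beta$, and by continuity for $s=\beta$.

Fix a large $R$ and a small $\eta$, and split $E_1|u|$ into four parts.

- On $\{\beta t>R\}$, inequality (A3) bounds the contribution by $2\alpha+4B/\sqrt R$.
- On $\{\beta t\le R,\ \beta|u|\ge\eta\}$, the average of $g_s(u)$ over $s\in[0,\beta]$ is at least $c_\eta|u|$, with $c_\eta>0$ independent of $\beta$. By (A4), the contribution is $O(\alpha)$.
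- On $\{\sqrt\eta<\beta t\le R,\ \beta|u|<\eta\}$, we have $|u|\le\sqrt\eta\,t$. The contribution is at most $\sqrt\eta$.
- On $\{\beta t\le\sqrt\eta,\ \beta|u|<\eta\}$, we have $g_\beta(u)\ge(1-\eta)\beta u^2$. By (A4) and Cauchy–Schwarz, the contribution is at most $\sqrt{\kappa/(1-\eta)}\,\cosh\eta^{1/4}$.

Let $\beta\to0$, and then $\eta\to0$ and $R\to\infty$. This gives $\limsup d_1\le\sqrt\kappa/2$, uniformly over matched pairs.

**Lower bounds in (a).** Let $w$ be a mean-zero variable with one value in $[-1,0)$ and one positive value, and put $V=Ew^2$. Assume that $\limsup\beta V/\alpha<1$. Write $\zeta=\sqrt{\beta w}$, which may be imaginary. Adjust the two probabilities of $w$ by $O(\beta)$ so that
$$E\Big[w\,\frac{\sin2\zeta}{2\zeta}\Big]=0.\tag{A5}$$

For $g=\varphi_s$ with $s\le\beta$, consider
$$F(\xi)=\frac{g(1+\xi^2/\beta)-g(1)}{\xi^2/\beta}.$$
This function is even, entire of type at most 2, and square integrable on $\mathbb R$. The sampling theorem gives, for complex $\xi$,
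$$F(\xi)=F(0)\frac{\sin2\xi}{2\xi}+\sum_{j\ge1}(-1)^{j+1}F(j\pi/2)\frac{4\xi\sin2\xi}{j^2\pi^2-4\xi^2}.$$
Put $\xi=\zeta$, multiply by $w$ and take expectations. By (A5),
$$Eg(1+w)-g(1)=\sum_{j\ge1}(-1)^{j+1}c_j\,\frac{g(1+u_j)-g(1)}{u_j},\tag{A6}$$
where
$$u_j=\frac{j^2\pi^2}{4\beta},\qquad c_j=\frac{8\beta V}{\pi^2j^2}\,(1+o(1)),$$
uniformly in $j$. The coefficients $c_j$ do not depend on $g$.

Let $\nu_1$ be the law of $1+w$ plus masses $c_j/u_j$ at $1+u_j$ for even $j$. Let $\nu_0$ have masses $c_j/u_j$ at $1+u_j$ for odd $j$, and an atom at 1 that makes the two total masses equal. This common mass is $1+O(\beta^2)$. After normalisation, (A6) says that the two laws are $\beta$-equivalent. Since $\sum_{j\text{ odd}}j^{-2}=\pi^2/8$, their common mean is $1+\varepsilon_\beta$, with $\varepsilon_\beta\sim\beta V$.

Take $t=1$. Draw $y$ from the normalised $\nu_h$ with probability $1/(1+\varepsilon_\beta)$, and set $y=0$ otherwise. Then $Ey=1$, and $d_0\le\varepsilon_\beta<\alpha$ for small $\beta$. With $x=1$ in the non-null configuration, the separation is $d_1$, which tends to the value of $Ew_-$ before the adjustment.

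If $\alpha=\kappa\beta$, take $w=\pm\sqrt V$ and let $V$ increase to $\kappa$. This gives the lower bound $\sqrt\kappa/2$. If $\alpha$ is fixed, take $w\in\{-1,V\}$. Then $Ew_-=V/(1+V)$, which tends to 1 as $V\to\infty$. ∎
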